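# A Sharp Threshold on the Number of Folds for Cross-Validated Forward Stepwise Regression with Gaussian Noise Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stepwise regression needs a stopping rule, and cross-validation often supplies it. Classical theory says that $K$-fold cross-validation does not select the true model consistently, and it favors many folds for prediction. We show that both conclusions can reverse with $p\ge n$ predictors. We study sparse generalized linear models in which the noise predictors are, given the signals, Gaussian with a well-conditioned correlation matrix, and in which the forward path passes through the true model. Under regularity, minimum signal and growth conditions, choosing the number of steps by $K$-fold cross-validation is selection consistent if and only if $K=o(\log p)$. When $K$ is proportional to $\log p$, the cross-validation curve converges to a functional of a Poisson process that depends on neither the response family nor the correlations. We also quantify the cost of many folds in the normal linear model with independent Gaussian predictors, fixed signals, $\log p=n^{o(1)}$ and a maximal model size between $\sqrt n$ and $n/4$. There, with probability tending to one, leave-one-out selects at least $n^{1/2-o(1)}$ false positives and has squared error at least $n^{-1/2-o(1)}$. Five-fold cross-validation selects none and has squared error of order $1/n$.

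**Keywords:** cross-validation; generalized linear models; high dimensional predictors; selection consistency; stepwise regression

## 1. Introduction

Forward stepwise regression remains simple to run when the number of predictors $p$ exceeds the sample size $n$. Its screening and selection properties are known for linear models [1,2]. Pijyan, Zheng, Hong and Li [3] studied generalized linear models (GLMs), with a stopping rule based on the extended BIC [4] and with consistent estimation as the goal. Their numerical work tunes the rule by five-fold cross-validation, a step that their theory does not cover, and they list tuning as an open problem. Can cross-validation be trusted to stop a stepwise search, and how many folds should it use?

Existing theory is discouraging on the first question. In fixed dimension, $K$-fold cross-validation overfits with positive probability, and consistency requires almost all observations to be used for validation [5,6]. Later proposals accordingly enlarge the validation set [7], add a cleaning stage [8] or replace the minimizer by a confidence set [9]. On the second question, theory for fixed lists of estimators favors many folds. Leave-one-out is asymptotically optimal for prediction under the conditions of [10], and the variance computed in [11] decreases with $K$.

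However, a stepwise search builds its list from the data, separately in each fold. Breiman and Spector [12] found by simulation that five folds then select submodels better than leave-one-out, and Breiman [13] connected this to instability. To our knowledge, no theorem has identified the number of folds at which the behavior changes, or the loss beyond it.

We answer both questions when cross-validation chooses the number of forward steps. Our GLM results assume conditionally Gaussian noise predictors, a path that passes through the true model, and the regularity and growth conditions of Section 3. In that setting, cross-validation is selection consistent exactly when $K=o(\log p)$, and we find its limit law at the threshold. In the normal model with independent Gaussian predictors, fixed signals and $\log p=n^{o(1)}$, polynomially many folds produce at least $K^{1/2-o(1)}$ false positives if the search is long enough. This exponent is exact when $K$ and the length of the search are not too large.

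The mechanism is as follows. The best of $p$ noise variables lowers the training deviance by about $2\log p$, and it raises the deviance on new data by about as much. Cross-validation detects this only if different folds choose different noise variables. Deleting a fold perturbs the standardized scores by about $K^{-1/2}$, while the largest scores are about $(\log p)^{-1/2}$ apart. If $K\gg\log p$, nearly all folds choose the same variable, which then fits the validation data too.

The closest precedents for our sufficiency result are [14,15]. They show that ordinary splitting ratios can separate two procedures whose losses differ by much more than $1/n$. We use that principle, with the averaging over folds familiar from oracle inequalities [16]. Those results, like the stability theory surveyed in [17], give sufficient conditions. The necessary condition, the limit law and the polynomial loss are the main contributions here. We also borrow three ideas:

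- Correlations within $O(1/\log p)$ of one are critical for Gaussian maxima [18].
- The optimism due to model search arises where the selected model changes [19].
- A greedy path can be analyzed by rerunning it without some of the columns [20].

## 2. Method

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(1,X_1,\dots,X_p)^T$. The conditional density of $Y$ is
$$\exp\{Y\eta-b(\eta)+\mathcal A(Y)\},\qquad \eta=\mathbf X^T\beta_*.$$
The true model is $\mathcal M=\{0\}\cup\{j:\beta_{*j}\neq0\}$. Put $s=|\mathcal M|$ and $\beta_{\min}=\min_{j\in\mathcal M\setminus\{0\}}|\beta_{*j}|$. Variables outside $\mathcal M$ are noise variables. For a set $I$ of observations, the deviance, up to a constant, is
$$\mathrm{Dev}_I(\beta)=-2\sum_{i\in I}\{Y_i\mathbf X_i^T\beta-b(\mathbf X_i^T\beta)\}.$$

Split the observations, independently of their values, into folds $I_1,\dots,I_K$ of equal size, where $2\le K\le n$. Leave-one-out is the case $K=n$. Let $T_0=\{1,\dots,n\}$, $T_k=T_0\setminus I_k$ and $n_k=|T_k|$.

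**Forward stage:** On each sample $T_k$, $0\le k\le K$, start from $F_{k,1}=\{0\}$. Obtain $F_{k,d+1}$ from $F_{k,d}$ by adding the variable that gives the smallest refitted deviance. Continue up to a maximal size $q$. Let $\hat\beta_{k,d}$ be the maximum likelihood estimate (MLE) in model $F_{k,d}$ on $T_k$, or zero if it does not exist.

**Validation stage:** Let $\hat d$ be any minimizer over $1\le d\le q$ of
$$\mathrm{CV}(d)=\sum_{k=1}^K\mathrm{Dev}_{I_k}(\hat\beta_{k,d}).$$
The final model is $\hat{\mathcal M}=F_{0,\hat d}$, and the final estimate is $\hat\beta=\hat\beta_{0,\hat d}$.

## 3. Theoretical Properties

All quantities may depend on $n$, except for a constant $\kappa\in(0,1)$. We write $\|\cdot\|$ for the Euclidean norm, $c$ and $C$ for positive constants that may change between lines, and "whp" for "with probability tending to one". We use the following conditions.

1. $p\ge n$, $q-s\to\infty$ and $q\log p=o(n^{1/3})$.
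2. $\|\beta_*\|\le1/\kappa$. For every unit vector $u$, the variable $u^T\mathbf X_{\mathcal M}$ has second moment at least $\kappa$ and sub-Gaussian norm at most $1/\kappa$.
3. $\mathbf X_{\mathcal M^c}=\Gamma\mathbf X_{\mathcal M}+W$ for some matrix $\Gamma$. The vector $W$ is centered Gaussian and independent of $(\mathbf X_{\mathcal M},Y)$. Its correlation matrix $\Omega$ has eigenvalues in $[\kappa,1/\kappa]$.
4. $b$ is three times continuously differentiable on $\mathbb R$, with $b''>0$. Almost surely, $b''+|b'''|\le1/\kappa$ on $[\eta-1,\eta+1]$.
5. $n\beta_{\min}^2\ge\kappa\log p$ and $n\beta_{\min}^2/s\to\infty$. Whp, $F_{k,s}=\mathcal M$ for all $0\le k\le K$.

The growth rate in Condition (1) is the one used in [3]. Condition (3) includes jointly Gaussian designs with eigenvalues bounded away from zero and infinity, and it permits discrete signal variables. Condition (4) covers normal and logistic regression, and Poisson regression with bounded $\eta$.

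Condition (5) separates the stopping problem from the search problem, since no stopping rule can recover $\mathcal M$ from a path that misses it. The proof of Theorem 2 in [3] derives this path property, for one sample, from the assumptions made there. We verify it directly in the setting of Theorem 4 below.

**Theorem 1.** *Suppose Conditions (1)–(5) hold and $K=o(\log p)$. Then $\hat{\mathcal M}=\mathcal M$ whp, and $\|\hat\beta-\beta_*\|^2=O_P(s/n)$. With $H_{\mathcal M}=E\{b''(\eta)\mathbf X_{\mathcal M}\mathbf X_{\mathcal M}^T\}$ and any nonrandom unit vectors $u$,*
$$\sqrt n\,u^TH_{\mathcal M}^{1/2}(\hat\beta_{\mathcal M}-\beta_{*\mathcal M})\xrightarrow{d}N(0,1).$$

Thus five or ten folds recover the oracle estimate, and no penalty has to be specified.

To describe larger $K$, let $\xi_1>\xi_2>\cdots$ be the points of a Poisson process with intensity $e^{-x}dx$. Let $G_1,G_2,\dots$ be independent standard normal variables, independent of $\xi$. Define
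$$\Psi_m(t)=E\Big[\max_{|S|=m}\sum_{j\in S}(\xi_j+tG_j)\,\Big|\,\xi\Big],\qquad D_\tau(m)=\frac2\tau\Psi_m'(\tau)-m\quad(\tau>0).$$
Set $D_\tau(0)=0$ and $D_0(m)=-m$.

**Theorem 2.** *Suppose Conditions (1)–(5) hold, $s+\log p\le n^{1/15}$, and $\tau_n=(2\log p/K)^{1/2}\to\tau\in[0,\infty)$. Then, jointly for finitely many $m\ge1$,*
$$\frac{\mathrm{CV}(s+m)-\mathrm{CV}(s)}{2\log p}\xrightarrow{d}D_\tau(m).$$

*(i) If $\tau>0$, then $D_\tau$ almost surely has a unique minimizer $m_\tau\in\{0,1,\dots\}$, and*
$$\liminf P(\hat{\mathcal M}\ne\mathcal M)\ge P(m_\tau\ge1)>0.$$
*If also $n\beta_{\min}^2/\log p\to\infty$, then $\mathcal M\subseteq\hat{\mathcal M}$ whp, and the number of false positives converges in distribution to $m_\tau$.*

*(ii) If $\tau=0$, then for each fixed $m$, whp $\hat{\mathcal M}$ either omits a signal or has more than $m$ false positives.*

The limit does not depend on $b$, $\beta_*$ or $\Omega$. It also shows why the near unbiasedness of cross-validation gives no protection. The points $\xi_j+tG_j$ have the law of the points $\xi_j+t^2/2$, so $ED_\tau(m)=m$ for every $\tau>0$. Yet the typical value approaches $-m$ as $\tau\to0$. The correct mean is then carried by rare near ties.

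**Theorem 3.** *Suppose Conditions (1)–(5) hold and $s+\log p\le n^{1/15}$. Then $P(\hat{\mathcal M}=\mathcal M)\to1$ if and only if $K=o(\log p)$.*

Selection inconsistency alone need not harm the rate of estimation. The next result shows that here it does, even in the simplest model.

**Theorem 4.** *Let $Y=\mathbf X^T\beta_*+\varepsilon$, where $\varepsilon,X_1,\dots,X_p$ are independent $N(0,1)$ variables. Suppose that $s$ and $\beta_{*\mathcal M}$ do not depend on $n$. Let $p\ge n$, $\log p=n^{o(1)}$, $q\to\infty$ and $\sqrt K\le q\le n/4$. Fix $a,\delta>0$. The following hold whp.*

*(i) If $K=o(\log p)$, then $\hat{\mathcal M}=\mathcal M$.*

*(ii) If $K\ge n^a$, then $\mathcal M\subseteq\hat{\mathcal M}$, and both $|\hat{\mathcal M}\setminus\mathcal M|$ and $n\|\hat\beta-\beta_*\|^2$ are at least $K^{1/2-\delta}$.*

*(iii) If $K\ge n^a$ and $q^2K\le n^{1-a}$, then both quantities are at most $K^{1/2+\delta}$.*

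In this model, $\|\hat\beta-\beta_*\|^2$ is also the excess prediction risk. For $q\ge\sqrt n$, moving from five folds to leave-one-out therefore multiplies that risk by at least $n^{1/2-o(1)}$.

## 4. Discussion

Under our conditions, each validation set must hold much more than a fraction $1/\log p$ of the data. This replaces the fixed-dimensional requirement that the fraction tend to one. Any $K\to\infty$ with $K=o(\log p)$ is consistent while training on nearly all observations. The results are asymptotic and do not identify a best $K$ for a given sample size.

Several questions remain open. First, we align the folds by model size. Aligning them by the penalty, as in [3], and using backward steps to repair paths that violate Condition (5), are not covered. Second, our proofs use Gaussian noise predictors. Third, for leave-one-out we prove only the lower bound in Theorem 4. Finally, the normal limit in Theorem 1 needs the minimum signal condition and is not uniform over small coefficients.

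## Appendix A. Proofs of Main Theorems

Write $L=\log p$. A model containing $\mathcal M$ is unchanged if $\mathbf X_{\mathcal M^c}$ is replaced by the standardized $W$. For such models we use the predictors $x=(\mathbf X_{\mathcal M},W)$, with $W\sim N(0,\Omega)$. Put
$$\varepsilon=Y-b'(\eta),\qquad \sigma^2=Eb''(\eta),\qquad V_I=\sum_{i\in I}\varepsilon_ix_i,$$
$$H=E\{b''(\eta)xx^T\}=\mathrm{diag}(H_{\mathcal M},\sigma^2\Omega).$$
Let $z_k=(z_{jk})_j$ be the noise part of $V_{T_k}/(\sigma\sqrt{n_k})$.

For $S\subseteq\mathcal M^c$, let $\beta_*+\Delta_k(S)$ be the MLE in $\mathcal M\cup S$ on $T_k$. Let $\Lambda_k(S)$ be its reduction in deviance relative to model $\mathcal M$. The gain of a further variable $j$ is
$$g_k(S,j)=\Lambda_k(S\cup\{j\})-\Lambda_k(S).$$
Let $S_{k,m}$ consist of the first $m$ variables added on $T_k$ by forward selection *started from $\mathcal M$*. Under Condition (5), whp $F_{k,s+m}=\mathcal M\cup S_{k,m}$ for all $k$ and $m$. Vectors and matrices are restricted to the current model when this is clear. We use standard concentration inequalities as in [21].

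**Proof of Theorem 1.** The assumptions give $n\beta_{\min}^2/(s+K)\to\infty$. Lemma A4 excludes $\hat d<s$, and Lemma A3 with $m_0=1$ excludes $\hat d>s$. Hence $\hat{\mathcal M}=\mathcal M$ whp. By Lemma A1,
$$\sqrt n\,\Delta_0(\emptyset)=n^{-1/2}H_{\mathcal M}^{-1}V_{T_0,\mathcal M}+o_P(1)$$
in norm. The leading term has mean square $O(s)$. Its standardized projections are sums of independent terms with bounded fourth moments, so Lyapunov's theorem applies. □

**Proof of Theorem 2.** Fix $m$ and put $N=s+L$. Constants may depend on $m$ and $\sup_n\tau_n$. All bounds hold whp, uniformly in $k$.

*Step 1: Gaussian representation.* Condition on all pairs $(\mathbf X_{i\mathcal M},Y_i)$. Let $\nu^2=\sum_i\varepsilon_i^2$ and $w_k=\nu^{-2}\sum_{i\in I_k}\varepsilon_i^2$. Lemma A1(d) gives
$$\nu^2\sim n\sigma^2,\qquad |w_k-1/K|\le C(nK)^{-1/2}\log^3n.$$
On the noise coordinates, set $Z=V_{T_0}/\nu$ and $B_k=V_{I_k}/\nu-w_kZ$. Then $Z\sim N(0,\Omega)$. The $B_k$ are jointly Gaussian, are independent of $Z$, sum to zero, and satisfy
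$$\mathrm{Cov}(B_k,B_l)=(w_k1_{k=l}-w_kw_l)\Omega.$$
Consequently
$$\max_{j,k}|B_{jk}|\le\omega_n:=C\big(\tau_n+\sqrt{L/n}\,\log^3n\big)=O(1).$$
Take $\lambda$, $\xi_{nj}$, $\mathcal C$ and the notion of neighbors from Lemma A5. Define
$$G_{jk}=-\sqrt K\,\mathrm{sign}(Z_j)B_{jk},\qquad y_{jk}=\mathrm{sign}(Z_j)\frac{V_{T_k,j}}\nu=(1-w_k)|Z_j|+\frac{G_{jk}}{\sqrt K}.$$

*Step 2: the selected variables.* We have $\|z_k-Z\|_\infty=O(1)$. Suppose $S\subseteq\mathcal C$ and $|S|<m$. By Lemma A1,
$$g_k(S,j)=\frac{(z_{jk}-\Omega_{jS}\Omega_{SS}^{-1}z_{k,S})^2}{1-\Omega_{jS}\Omega_{SS}^{-1}\Omega_{Sj}}+O(N^4/\sqrt n).$$
If $j$ is a neighbor of a member of $S$, Lemma A5 bounds this by $(1+o(1))L$. Otherwise it equals $z_{jk}^2+O(e_n)$, where $e_n=N^4/\sqrt n+Lp^{-\kappa/8}$.

The $m$ largest $|Z_j|$ are $\lambda+O_P(1/\lambda)$, with $\lambda^2\sim2L$, and no two members of $\mathcal C$ are neighbors. The next variable therefore lies in $\mathcal C$ and has the largest remaining $y_{jk}$, up to $O(e_n/\lambda)$. By induction, $S_{k,m}$ maximizes
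$$\sum_{j\in S}(\xi_{nj}+t_nG_{jk}),\qquad t_n=\frac{\lambda}{\sqrt K(1-1/K)}\sim\tau_n,\tag{A1}$$
over the $m$-subsets $S$ of $\mathcal C$, up to $O(e_n)$. By passing to subsequences, we may treat the next two cases separately.

*Step 3: the case $K>L^{9/4}$.* Here $\tau=0$ and $\lambda\omega_n\to0$. The top spacings of the $\xi_{nj}$ are bounded away from zero in probability. Hence every $S_{k,m}$ equals the set $S$ of the $m$ largest $|Z_j|$.

For a model common to all folds, with estimates $\hat\beta_k$, we have the identity
$$\begin{aligned}\mathrm{Dev}_{I_k}(\hat\beta_k)-\mathrm{Dev}_{I_k}(\hat\beta_0)={}&\{\mathrm{Dev}_{T_0}(\hat\beta_k)-\mathrm{Dev}_{T_0}(\hat\beta_0)\}\\&+\{\mathrm{Dev}_{T_k}(\hat\beta_0)-\mathrm{Dev}_{T_k}(\hat\beta_k)\}.\end{aligned}\tag{A2}$$
Let $U_k$ be the score of fold $I_k$ at $\hat\beta_0$. The score of $T_k$ there is $-U_k$. By the Hessian bound in Lemma A1, (A2) equals
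$$(n+n_k)n_k^{-2}\,U_k^TH^{-1}U_k\,\{1+O(N^2/\sqrt n)\}.$$

By Lemma A1(a,c), the information matrix of the fold between $\beta_*$ and $\hat\beta_0$ is $(n/K)H+O(N^4\sqrt{n/K})$. Since $\|\hat\beta_0-\beta_*\|\le CN/\sqrt n$, it follows that
$$U_k=V_{I_k}-V_{T_0}/K+O(N^5/\sqrt K).$$
The main term has norm $O(N^2\sqrt{n/K})$. After summing over $k$, all errors contribute $O(N^7/\sqrt n)=o(1)$.

Apply this to $\mathcal M\cup S$ and to $\mathcal M$. Since $H$ is block diagonal, the signal terms cancel, leaving
$$\mathrm{CV}(s+m)-\mathrm{CV}(s)=-\Lambda_0(S)+O\Big(\sum_{j\in S}\sum_kB_{jk}^2\Big)+o(1).$$
Given $Z$, the double sum has mean at most $m$. Also $\Lambda_0(S)\sim2mL$. This proves the stated limit.

*Step 4: the case $K\le L^{9/4}$.* Expand each validation deviance around $\beta_*$ as $-2V_{I_k}^T\Delta+(n/K)\Delta^TH\Delta$, and insert the linear approximation to $\Delta$ from Lemma A1. Each operation costs $O(N^4/\sqrt{nK})$ per fold, which sums to $o(1)$. The signal terms again cancel. Replacing $\Omega_{SS}$ by the identity costs $o(1)$ in total. Thus
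$$\mathrm{CV}(s+m)-\mathrm{CV}(s)=\frac{\nu^2}{n_1\sigma^2}\sum_k\sum_{j\in S_{k,m}}\Big\{\frac{y_{jk}^2}{K-1}-2w_ky_{jk}|Z_j|+\frac{2y_{jk}G_{jk}}{\sqrt K}\Big\}+o(1).$$

For selected $j$, both $y_{jk}$ and $|Z_j|$ equal $\lambda+O_P(\tau_n+1/\lambda)$, uniformly. Also $\max_{j\in\mathcal C,k}|G_{jk}|\le CL^{0.3}$, because $\log|\mathcal C|\le L^{0.6}$. Replacing $y_{jk}$ by $\lambda$ in the last term therefore costs $O_P\{\sqrt K(\tau_n+1/\lambda)L^{0.3}\}=o_P(L)$. Hence
$$\frac{\mathrm{CV}(s+m)-\mathrm{CV}(s)}{2L}=(2+o_P(1))\frac{A_n}{\tau_n}-m+o_P(1),\qquad A_n=\frac1K\sum_k\sum_{j\in S_{k,m}}G_{jk}.\tag{A3}$$

Define the convex function
$$\psi_n(t)=\frac1K\sum_k\max_{S\subseteq\mathcal C,\,|S|=m}\sum_{j\in S}(\xi_{nj}+tG_{jk}).$$
By (A1), for all $t$,
$$\psi_n(t)\ge\psi_n(t_n)+(t-t_n)A_n-Ce_n,\qquad e_n=o(\tau_n^2).\tag{A4}$$

For $J\ge m$, let $\psi_n^J$ restrict the maximum to the $J$ largest $\xi_{nj}$. Any member of a maximizing set with rank above $J$ can be exchanged for an unused index of rank at most $m$. Since $\mathrm{Var}(G_{jk}-G_{lk})\le8$, this gives, for $t>0$,
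$$0\le E\{\psi_n(t)-\psi_n^J(t)\mid Z\}\le Ct\sum_{j>J}\exp\Big\{-\frac{(\xi_{n(m)}-\xi_{n(j)})^2}{16t^2}\Big\},\tag{A5}$$
where the points are in decreasing order. For fixed $t$, Lemma A5(i) shows that the sum is tight. It also shows that the sum tends to zero in probability as $J\to\infty$, uniformly in large $n$. The same bound holds for the Poisson process, so $\Psi_m$ is finite.

Suppose $\tau=0$. Since $\sum_kG_{jk}=0$, we have $\psi_n(t)\ge\psi_n^m(t)=\psi_n(0)$. Taking $t=0$ and $t=2t_n$ in (A4) gives
$$-Ce_n\le t_nA_n\le\psi_n(2t_n)-\psi_n(0)+Ce_n.$$
By (A5) with $J=m$, the right side is $o_P(t_n^2)$. So $A_n/\tau_n\to0$ in probability, as required.

Suppose $\tau>0$, so that $K\asymp L$. Given $Z$, we can represent $(G_{jk})_{j\in\mathcal C}$ as
$$\tilde\Omega^{1/2}\sqrt K\Big(\sqrt{w_k}\,G'_k-w_k\sum_l\sqrt{w_l}\,G'_l\Big).$$
Here the $G'_{jk}$ are independent standard normals, and $\tilde\Omega$ is $\Omega_{\mathcal{CC}}$ with signs changed. We have $\|\tilde\Omega-I\|\le|\mathcal C|p^{-\kappa/8}$. The entries of the second term, including the factor $\sqrt K$, are $O(L^{0.3}/\sqrt K)$. Hence $\max|G_{jk}-G'_{jk}|\to0$ in probability.

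Apply the law of large numbers over $k$ to $\psi_n^J$, use Lemma A5(i), and let $J\to\infty$ by (A5). This gives $\psi_n(t)\to\Psi_m(t)$ in distribution, jointly in finitely many $t>0$ and $m$. The convex limit is differentiable at $\tau$, because the maximizing set is almost surely unique. By (A4), $A_n$ is squeezed between difference quotients on the two sides of $t_n$. Thus $A_n\to\Psi_m'(\tau)$ in distribution, jointly in $m$, and (A3) gives the stated limit.

*Step 5: consequences.* Part (ii) holds because whp $\mathrm{CV}(s+m+1)$ is smaller than each of $\mathrm{CV}(s),\dots,\mathrm{CV}(s+m)$.

Let $\tau>0$. The function $\Psi_m$ is even and convex, so
$$0\le\tau\Psi_m'(\tau)\le\Psi_m(2\tau)-\Psi_m(0).$$
Therefore $D_\tau(m)\ge-m$. The process $D_\tau$ depends only on the spacings $\xi_j-\xi_{j+1}$, which are independent exponential variables. By (A5), $D_\tau(m)\to-m$ when the $m$th spacing tends to infinity with the others fixed. In particular, $P\{D_\tau(1)<0\}>0$.

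For $0\le m'<m$, the difference $D_\tau(m)-D_\tau(m')$ is real analytic in the $m$th spacing. Indeed, changing that spacing translates an $m$-dimensional Gaussian density, integrated against a function of at most linear growth. The difference is negative for large spacings, so it vanishes with probability zero.

Lemma A3 and the limit just proved give $P\{D_\tau(m)<0\text{ for some }m\ge m_0\}\le C/m_0$. Hence a minimizer exists and is unique. The portmanteau theorem gives the lower bound on $P(\hat{\mathcal M}\ne\mathcal M)$. Under the extra signal condition, Lemmas A3 and A4 show that $\hat d-s$ is tight and whp nonnegative. It therefore converges in distribution to $m_\tau$. □

**Proof of Theorem 3.** Sufficiency is Theorem 1. If $K/L\not\to0$, then $\tau_n$ has a finite limit along a subsequence, and Theorem 2 applies there. □

**Proof of Theorem 4.** We may assume $\delta<1/4$. Replace the deviance by the residual sum of squares, which changes CV by a constant. Let $\mathrm{RSS}_k(S)$ be its minimum on $T_k$ in model $\mathcal M\cup S$. In this proof $x_j$ denotes the $j$th column, and $\langle\cdot,\cdot\rangle_I$ is the inner product over $I$, with $I=T_0$ by default. We write $\tilde O(u)$ for a quantity uniformly bounded by $L^Cu$.

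Put
$$V_j=\langle x_j,\varepsilon\rangle,\qquad V_{jk}=\langle x_j,\varepsilon\rangle_{I_k},\qquad u_{jk}=2V_jV_{jk}/n.$$
Renormalize $z_{jk}=\langle x_j,\varepsilon\rangle_{T_k}/\|\varepsilon\|_{T_k}$, which is standard normal given $\varepsilon$. Outside an event of probability $O(e^{-L^2})$, Gaussian concentration gives the following.

- For $I$ among the $T_k$ and $I_k$, all inner products of $\varepsilon,x_0,\dots,x_p$ are within $\tilde O(\sqrt{|I|})$ of their means. In particular, $u_{jk}=\tilde O(K^{-1/2})$.
- Every Gram matrix of at most $n/4$ columns has norm at most $CnL$.
- If $K\ge n^a$, then $\sum_kV_{jk}^2\le Cn$ for every $j$.

*Step 1: the signals, and part (i).* At a proper submodel of $\mathcal M$, each missing signal has gain at least $cn$, while each noise variable has gain $\tilde O(1)$. Thus Condition (5) holds.

Let $K=o(L)$. The proof of Theorem 1 excludes every size $d\ne s$ up to $q'=\min(q,\lfloor n^{1/4}\rfloor)$. For $d>q'$, Lemma A2 shows that the fitted values on $T_k$ have squared distance at least $cn^{1/4}L$ from the true means. So $\|\hat\beta_{k,d}-\beta_*\|^2\ge cn^{-3/4}$. Inequality (A12) holds here without its restriction on supports, because all of $\mathbf X$ satisfies Condition (2). Together with (A13) and a union bound, it excludes these sizes. This proves (i).

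From now on, $K\ge n^a$. Take two distinct submodels of $\mathcal M$ that contain the intercept. Their residual sums of squares on $T_k$ differ by $\sum_{T_k}\zeta_i+\tilde O(1)$, where the $\zeta_i$ are independent copies of a nondegenerate subexponential variable. Whp,
$$\Big|\sum_{T_0}\zeta_i\Big|\ge\sqrt n\,K^{-1/4},\qquad \sum_{T_k}\zeta_i=(1-1/K)\sum_{T_0}\zeta_i+\tilde O(\sqrt{n/K}).$$
So all samples select the signals in the same order. Since (A2) is nonnegative, $\mathrm{CV}(d)\ge\mathrm{RSS}_0(\emptyset)+cn$ for $d<s$.

*Step 2: expansions.* Let $F=\mathcal M\cup S$ have size $r\le n^{1/2-c}$, and let $j,l\notin F$ be distinct. We claim that
$$g_k(S,j)=z_{jk}^2+\tilde O(r/\sqrt n),\tag{A6}$$
$$g_0(S\cup\{l\},j)=g_0(S,j)+\tilde O(n^{-1/2}),\tag{A7}$$
$$g_k(S,j)=g_0(S,j)-u_{jk}+\tilde O(r/K)\quad(k\ge1).\tag{A8}$$

The normalized Gram matrix of $F$ differs from the identity by $\tilde O(r/\sqrt n)=o(1)$ in maximum row sum. Hence every coefficient in the regression of $\varepsilon$ or $x_j$ on $F$ is $\tilde O(n^{-1/2})$. Let $e$ and $\tilde x_j$ be the full-sample residuals. Expanding the products shows that passing from $\varepsilon,x_j,x_l$ to their residuals changes inner products over $I$ by $\tilde O(r\sqrt{|I|/n})$.

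Since $g_0(S,j)=\langle\tilde x_j,e\rangle^2/\|\tilde x_j\|^2$, this proves (A6) for $k=0$. The same argument works on each $T_k$. Adding $l$ changes $\langle\tilde x_j,e\rangle$ by $\langle\tilde x_j,\tilde x_l\rangle\langle\tilde x_l,e\rangle/\|\tilde x_l\|^2=\tilde O(1)$, and it changes $\|\tilde x_j\|^2$ by $\tilde O(1)$. This proves (A7).

For $f\in F$, we have $\langle x_f,\tilde x_j\rangle_{T_k}=-\langle x_f,\tilde x_j\rangle_{I_k}=\tilde O(\sqrt{n/K})$, and likewise for $e$. Regressing $\tilde x_j$ and $e$ on $F$ again within $T_k$ therefore changes their inner products by $\tilde O(r/K)$. It follows that
$$g_k(S,j)=\frac{\{\langle\tilde x_j,e\rangle-V_{jk}+\tilde O(r/\sqrt K)\}^2}{\|\tilde x_j\|^2-\tilde O(n/K)}.$$
Using $\langle\tilde x_j,e\rangle=V_j+\tilde O(r)$, $\|\tilde x_j\|^2=n+\tilde O(\sqrt n)$ and $K\le n$ gives (A8).

Finally, $\langle x_f,e\rangle_{I_k}=V_{fk}+\tilde O(\sqrt n/K+r/\sqrt K)$. The squares of these terms sum over $k$ to $O(n)$. The expression (A2) lies between $0$ and $Cn^{-1}\sum_{f\in F}\langle x_f,e\rangle_{I_k}^2$. So if all folds select $S$ at size $r$, then
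$$\mathrm{RSS}_0(S)\le\mathrm{CV}(r)\le\mathrm{RSS}_0(S)+Cr.\tag{A9}$$

*Step 3: the paths keep meeting.* Set
$$m_1=\lfloor K^{1/2-\delta/4}\rfloor,\qquad m_2=\lfloor K^{1/2-\delta/2}\rfloor,\qquad \omega=K^{-1/2+\delta/8},$$
and fix an integer $J>4/\delta$. Let $\pi(h)=|\mathcal M^c|\,P(\chi_1^2>h)$, and define $h_*\ge cL$ by $\pi(h_*)=2m_1$. Whp, more than $m_1$ of the $z_{j0}^2$ exceed $h_*$. By (A6), the largest gain $h_t$ available at $S_{0,t}$ is then at least $h_*-1$ for every $t\le m_1$.

We claim that, whp, at most $J$ variables have gain at least $h_t-\omega$ at each such time. Otherwise, there is a set $A$ of $J$ such variables that excludes the winner. Deleting the columns in $A$ leaves $S_{0,t}$, $h_t$ and the residual $e$ unchanged.

For fixed $A$, compute these objects with the columns deleted. Given the other data, the variables $\langle x_j,e\rangle^2/\|e\|^2$, $j\in A$, are independent $\chi_1^2$ variables. They differ from the gains by $\tilde O(n^{-1/2})=o(\omega)$. Above $h_*-2$, their density is at most $Cm_1/p$. A union bound over $t$ and $A$ gives probability at most
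$$(m_1+1)\,p^J(C\omega m_1/p)^J\le CK^{1/2-J\delta/8}\to0.$$

Consequently, at each time $t\le m_1$, the leading $J_t\le J$ gains are separated from the rest by at least $\omega/J$. Call these variables the leading cluster. Suppose all $K+1$ paths have the same set at time $t$. By (A7) and (A8), during the next $J_t$ steps every gain on every sample is within $\tilde O(K^{-1/2})=o(\omega)$ of $g_0(S_{0,t},j)$. All paths therefore add the leading cluster, in some order, and meet again at time $t+J_t$.

Starting from $t=0$, we obtain meeting times at most $J$ apart. Applying (A9) at the last one before $m_1$ gives
$$\min_d\mathrm{CV}(d)\le\mathrm{RSS}_0(\emptyset)-cm_1L.\tag{A10}$$

*Step 4: between meeting times.* Let $m\le m_2$, and let $t$ be the last of these meeting times with $t\le m$. The validation loss of $S_{k,m}$ is at least $\mathrm{RSS}_0(S_{k,m})-\mathrm{RSS}_k(S_{k,m})$. At time $t$, the sum of these differences over $k$ is at least
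$$\mathrm{RSS}_0(S_{0,t})\ge\mathrm{RSS}_0(\emptyset)-\tilde O(m_2).$$
Adding $j$ changes the $k$th difference by $g_k-g_0$. Thus (A8) gives
$$\mathrm{CV}(s+m)\ge\mathrm{RSS}_0(\emptyset)-\tilde O(m_2)-\sum_j\sum_ku_{jk}1\{j\in S_{k,m}\},\tag{A11}$$
where $j$ ranges over the leading cluster. We show that each inner sum is at most $\tilde O(m_2)$.

Fix $j,t,m$, and rerun all paths from $\mathcal M$ with column $j$ deleted. Denote their sets by $S'_{k,l}$ and their largest available gains by $h'_{k,l}$. These are independent of $x_j$. In the situation of (A11), $j\in S_{k,m}$ exactly when $g_k(S'_{k,l},j)>h'_{k,l}$ for some $t\le l<m$; ties have probability zero. Put
$$\theta_k=\max_{t\le l<m}\{g_0(S'_{k,l},j)-h'_{k,l}\}.$$
By (A8), there is a nonrandom $\gamma=\tilde O(m_2/K)$ such that $j$ is selected if $u_{jk}<\theta_k-\gamma$, and is not selected if $u_{jk}>\theta_k+\gamma$.

Each of these sets $S'_{k,l}$ is $S_{0,t}$ together with part of the leading cluster, so at most $2^J$ distinct sets occur. The vector $(\theta_k)$ therefore depends on $x_j$ only through at most $2^J$ numbers. Round these numbers and $\alpha=2V_j/n=\tilde O(n^{-1/2})$ to multiples of $n^{-3}$. The rounding errors are absorbed in $\gamma$, and only $n^C$ rounded values are possible.

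Condition on everything except $x_j$, and fix one choice of rounded values. The $\theta_k$ are now constants. The variables $u_k=\alpha V_{jk}$ are independent centered normals with variance $\tilde O(1/K)$. Up to rounding, the inner sum in (A11) is at most $\sum_k\phi_k$, where
$$\phi_k=u_k1\{u_k<\theta_k-\gamma\}+|u_k|1\{|u_k-\theta_k|\le\gamma\}.$$
The first term has nonpositive mean. The second has mean at most $C\gamma$, because $|u|$ times any centered normal density is bounded by an absolute constant.

Since $|\phi_k|\le|u_k|$, sub-Gaussian concentration gives $\sum_k\phi_k\le CK\gamma+\tilde O(1)$ with probability at least $1-e^{-L^2}$. A union bound over $j,t,m$ and the rounded values proves the required bound.

Hence $\mathrm{CV}(s+m)\ge\mathrm{RSS}_0(\emptyset)-\tilde O(m_2)$ for all $m\le m_2$. Comparison with (A10) and Step 1 gives $\hat d>s+m_2$. The squared distance between the fitted values and the true means is then at least $\Lambda_0(S_{0,m_2})\ge cm_2L$. The bound on Gram matrices gives $n\|\hat\beta-\beta_*\|^2\ge cm_2$. This proves (ii).

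*Step 5: part (iii).* Let $K^{1/2+\delta/2}\le m\le q-s$. The row sum bound in Step 2 shows that the coordinates of $\Delta=\Delta_k(S_{k,m})$ are $\langle x_j,\varepsilon\rangle_{T_k}/n_k+\tilde O(q/n)$. As in Step 3, every selected noise variable has $z_{jk}^2\ge cL$. The Gram matrix of the model on $I_k$ is $(n/K)\{I+o(1)\}$, since $q\sqrt{K/n}\le n^{-a/2}$.

Put $f_{jk}=V_{jk}(V_j-V_{jk})/n_k=\tilde O(K^{-1/2})$. The signal coordinates contribute $\tilde O(\sqrt K)=o(m)$ in total. Expanding the validation losses therefore gives
$$\mathrm{CV}(s+m)-\mathrm{CV}(s)\ge cmL-2\sum_k\sum_{j\in S_{k,m}}f_{jk}-o(m).$$
It suffices to show that the double sum is $o(m)$ uniformly.

Let $E_k(h)=\{j\notin\mathcal M:z_{jk}^2>h\}$. Consider the $h\in n^{-1}\mathbb Z$ with $\sqrt K\le\pi=\pi(h)\le4q$. Given $\varepsilon$, the variables $\sum_kf_{jk}1\{j\in E_k(h)\}$ are independent over $j$. They are centered, because $V_{jk}$ is independent of $V_j-V_{jk}$.

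We have $|z_{jk}^2-z_{j0}^2|\le w$ for some $w=\tilde O(K^{-1/2})$. The $j$th variable is zero if $z_{j0}^2<h-w$. It equals $(V_j^2-\sum_kV_{jk}^2)/n_1=\tilde O(1)$ if $z_{j0}^2>h+w$. In the remaining case, which has probability $O(w\pi/p)$, it is $\tilde O(\sqrt K)$. The total variance is thus $\tilde O(\pi\sqrt K)$. Similarly, $|E_k(h)|-|E_0(h)|$ is a centered sum with variance $\tilde O(\pi/\sqrt K)$.

Truncate each column on its exceptional event, which has probability $O(e^{-L^2})$, and apply Bernstein's inequality. Uniformly in $h$ and $k$, we obtain $|E_0(h)|\sim\pi$ and
$$\sum_k\sum_{j\in E_k(h)}f_{jk}=\tilde O(\pi^{1/2}K^{1/4}),\qquad |E_k(h)|-|E_0(h)|=\tilde O(\pi^{1/2}K^{-1/4}).$$
Binomial bounds also show that $|E_0(h)|$ changes by $\tilde O(1)$ between grid points, and that only $\tilde O(1+\pi q/\sqrt n)$ of the $z_{jk}^2$ lie within $\tilde O(q/\sqrt n)$ of $h$.

Choose $h$ with $|E_0(h)|=m+\tilde O(1)$. By (A6), either one of $S_{k,m}$ and $E_k(h)$ contains the other, or their symmetric difference consists of variables in this narrow window. The symmetric difference therefore has size $\tilde O(m^{1/2}K^{-1/4}+mq/\sqrt n)$. The double sum is then
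$$\tilde O\big(m^{1/2}K^{1/4}+mq\sqrt{K/n}\big)=o(m).$$
Hence $\hat d-s<K^{1/2+\delta/2}$. Each coordinate of $\hat\beta-\beta_*$ is $\tilde O(n^{-1/2})$, which proves (iii). □

### Additional Lemmas and Proofs

Conditions (1)–(5) are assumed throughout.

**Lemma A1.** *The eigenvalues of $H$ lie in $[c,C]$. Whp, for all $I$ among the $T_k$ and $I_k$:*

*(a) $\max_i\|x_i\|_\infty\le C\sqrt L$.*

*(b) $\|V_I\|_\infty\le C(\sqrt{|I|L}+L^{3/2})$.*

*(c) The entries of $\sum_Ix_ix_i^T$ and $\sum_Ib''(\eta_i)x_ix_i^T$ are within $C(\sqrt{|I|L}+L)$ of their means.*

*(d) $|\sum_I(\varepsilon_i^2-\sigma^2)|\le\sqrt{|I|}\log^3n$.*

*On this event, let $F=\mathcal M\cup S$ have size $r\le q$. Within distance $O(\sqrt{rL/n})$ of $\beta_*$ in model $F$, the Hessian of $\mathrm{Dev}_{T_k}/(2n_k)$ is $H_{FF}+O(rL/\sqrt n)$ in operator norm. The MLE exists, $\|\Delta_k(S)\|\le C\|V_{T_k,F}\|/n$, and*
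$$\Delta_k(S)=\frac{H_{FF}^{-1}V_{T_k,F}}{n_k}+O\Big(\frac{(rL)^{3/2}}n\Big),\qquad \Lambda_k(S)=z_{k,S}^T\Omega_{SS}^{-1}z_{k,S}+O\Big(\frac{r^2L^2}{\sqrt n}\Big).$$

**Proof.** Condition (2) and the Paley–Zygmund inequality give
$$P(|u^T\mathbf X_{\mathcal M}|\ge c,\ |\eta|\le C)\ge c$$
for every unit vector $u$. With Condition (4), this bounds $H$.

Parts (a) and (c) follow from sub-Gaussian tails and Bernstein's inequality. Condition (4) gives $E(e^{t\varepsilon}\mid\mathbf X)\le e^{Ct^2}$ for $|t|\le1$. A conditional Chernoff bound, with (a) and (c), gives (b). Truncating $|\varepsilon_i|$ at $C\log n$ and applying Hoeffding's inequality gives (d).

In the stated neighborhood, $|x_i^T\Delta|=O(rL/\sqrt n)=o(1)$. The bound on $b'''$ and part (c) give the Hessian estimate. Since $\|V_{T_k,F}\|\le C\sqrt{nrL}$, the deviance on a sphere of radius $C'\sqrt{rL/n}$ exceeds its value at the center when $C'$ is large. By convexity, the MLE lies inside. The remaining claims follow from the score equation, Taylor's theorem and the block structure of $H$. □

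**Lemma A2.** *Whp, $\Lambda_k(S_{k,m})\ge cmL$ for all $k$ and all $m\le q-s$.*

**Proof.** Given the pairs $(\mathbf X_{i\mathcal M},Y_i)$, we have $z_k\sim N(0,a_k\Omega)$, with $a_k\to1$ uniformly. Write $z_k/\sqrt{a_k}$ as $\sqrt\kappa$ times a standard normal vector plus an independent Gaussian vector. Given the latter, the events $|z_{jk}|\ge\sqrt{\kappa L}/4$ are independent, each with probability at least $p^{-1/4}$. So whp at least $\sqrt p$ of them occur for every $k$.

Let $|S|<q-s$. By Lemma A1 and Condition (1), the score for $j$ at the fit of $\mathcal M\cup S$, divided by $\sigma\sqrt{n_k}$, is
$$z_{jk}-\Omega_{jS}\Omega_{SS}^{-1}z_{k,S}+o(1).$$
The squares of the subtracted terms sum over $j$ to at most $\kappa^{-4}\|z_{k,S}\|^2\le CqL$. Only $O(q)=o(\sqrt p)$ of them exceed $\sqrt{\kappa L}/8$ in absolute value. Some $j\notin S$ therefore has a normalized score of magnitude at least $c\sqrt L$. Moving its coefficient by a small multiple of $\sqrt{L/n}$ lowers the deviance by $cL$. Sum over the steps. □

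**Lemma A3.** *For every $m_0\ge1$,*
$$P\{\mathrm{CV}(s+m)\le\mathrm{CV}(s)\text{ for some }m_0\le m\le q-s\}\le\frac{CK^2}{m_0L^2}+o(1).$$

**Proof.** Let $\rho_\eta(t)=b(\eta+t)-b(\eta)-b'(\eta)t$ for $|t|\le1$. Extend it to $\mathbb R$ by keeping its second derivative constant on each side. That derivative is then bounded and Lipschitz. Hence $R(\Delta)=2E\rho_\eta(x^T\Delta)$ has Hessian $2H+O(\|\Delta\|)$.

Put $u=\Delta_k(\emptyset)$ and $v=\Delta_k(S_{k,m})-u$, and work on the events of Lemmas A1 and A2. Since $\Lambda_k(S_{k,m})\le Cn\|v\|^2$, we have $\|v\|^2\ge cmL/n$. The scores for $\mathcal M$ vanish at both fits, so $\|(Hv)_{\mathcal M}\|\le CqL\|v\|/\sqrt n$. As $u$ is supported on $\mathcal M$,
$$|\nabla R(u)^Tv|\le2|u^THv|+C\|u\|^2\|v\|\le C\frac{(qL)^{3/2}}n\|v\|=o(\|v\|^2).$$
Therefore $R(u+v)-R(u)\ge c\|v\|^2$.

Let $\mathcal G_k$ be the event that these two lower bounds and $\|u\|,\|v\|\le1$ hold for all $m$. It depends only on the data in $T_k$, and whp all $\mathcal G_k$ occur. Whp, for all $m$, we also have $\mathrm{CV}(s+m)-\mathrm{CV}(s)=\sum_kQ_k$, where
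$$Q_k=2\sum_{i\in I_k}\big[\rho_{\eta_i}\{x_i^T(u+v)\}-\rho_{\eta_i}(x_i^Tu)-\varepsilon_ix_i^Tv\big].$$

Condition on $T_k$ within $\mathcal G_k$. The summands are independent, with fourth moments at most $C\|v\|^4$. The mean $\mu_k$ of $Q_k$ satisfies
$$\mu_k\ge c(n/K)\|v\|^2\ge\mu:=c'mL/K.$$
Thus $E(Q_k-\mu_k)^4\le C\mu_k^2$, and
$$E(\mu_k/2-Q_k)_+\le\frac{E(Q_k-\mu_k)^4}{(\mu_k/2)^3}\le\frac C\mu.$$

If all $\mathcal G_k$ occur and $\sum_kQ_k\le0$, then $\sum_k1_{\mathcal G_k}(\mu_k/2-Q_k)_+\ge K\mu/2$. By Markov's inequality, this has probability at most $C/\mu^2\le CK^2/(mL)^2$. No independence between folds is needed. Sum over $m\ge m_0$. □

**Lemma A4.** *If $n\beta_{\min}^2/(s+K)\to\infty$, then whp $\mathrm{CV}(d)>\mathrm{CV}(s)$ for all $d<s$.*

**Proof.** The Hellinger affinity between the response laws with parameters $\eta$ and $\eta+t$ is
$$\exp\big[b(\eta+t/2)-\{b(\eta)+b(\eta+t)\}/2\big].$$
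It decreases as $t$ moves away from zero. For $|\eta|\le C$, it is at most $\exp\{-c\min(t^2,1)\}$. By the small ball bound in the proof of Lemma A1, the average affinity between $\beta_*$ and any $\beta$ supported on $\mathcal M$ is at most $\exp\{-c\min(\|\beta-\beta_*\|^2,1)\}$.

Let $\tilde\beta_k$ depend only on $T_k$, and put $E_k=\mathrm{Dev}_{I_k}(\tilde\beta_k)-\mathrm{Dev}_{I_k}(\beta_*)$. Given $T_k$, the mean of $e^{-E_k/4}$ is this average affinity raised to the power $n/K$. By convexity, $e^{-\sum_kE_k/(4K)}\le K^{-1}\sum_ke^{-E_k/4}$.

For $0<\varrho\le C$, let $\mathcal B$ be the event that every $\tilde\beta_k$ is supported on $\mathcal M$ and satisfies $\|\tilde\beta_k-\beta_*\|^2\ge\varrho$. Markov's inequality gives
$$P\Big(\mathcal B,\ \sum_kE_k\le cn\varrho\Big)\le e^{-cn\varrho/K}.\tag{A12}$$
Apply this to $\hat\beta_{k,s-l}$ with $\varrho=l\beta_{\min}^2$, and sum over $l\ge1$. Whp, $\mathrm{CV}(d)-\mathrm{Dev}_{T_0}(\beta_*)\ge cn\beta_{\min}^2$ for all $d<s$.

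For $d=s$, use the extended function $\rho_\eta$ from Lemma A3. Given $T_k$, the corresponding fold term has mean absolute value at most $C\{1+(n/K)\|\Delta_k(\emptyset)\|^2\}$. By Lemma A1, whp $\|\Delta_k(\emptyset)\|^2\le C\|V_{T_k,\mathcal M}\|^2/n^2$ for all $k$. This bound depends only on $T_k$ and has mean $O(s/n)$. Hence
$$\mathrm{CV}(s)-\mathrm{Dev}_{T_0}(\beta_*)=O_P(s+K),\tag{A13}$$
which completes the proof. □

**Lemma A5.** *Let $Z\sim N(0,\Omega)$. Define $\lambda\sim\sqrt{2L}$ by $|\mathcal M^c|\,P(|Z_j|>\lambda)=1$, and put*
$$\xi_{nj}=\lambda(|Z_j|-\lambda),\qquad\mathcal C=\{j:|Z_j|\ge\lambda-\log L\}.$$
*Call distinct $j,l$ neighbors if $|\Omega_{jl}|>p^{-\kappa/8}$.*

*(i) The largest $\xi_{nj}$ converge jointly in distribution to $\xi_1,\xi_2,\dots$. For $t\ge0$, the expected number of them above $-t$ is at most $e^{2t}$.*

*(ii) Whp, $\log|\mathcal C|\le L^{0.6}$ and $\mathcal C$ contains no pair of neighbors.*

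*(iii) Fix $m$. Whp, for every $S\subseteq\mathcal C$ with $|S|\le m$ and every neighbor $j\notin S$ of a member of $S$, the standardized residual of $Z_j$ given $Z_S$ has magnitude at most $\sqrt L$.*

**Proof.** The normal hazard function is at most $x+1$ for $x\ge0$. This gives the bound on expected counts, and Markov's inequality then bounds $|\mathcal C|$.

Each row of $\Omega$ has squared norm at most $\kappa^{-2}$, so each index has $O(p^{\kappa/4})$ neighbors. For $S$ of bounded size, a chi-squared bound gives
$$P(S\subseteq\mathcal C)\le p^{-|S|/\lambda_{\max}(\Omega_{SS})+o(1)}.$$
Since $|\Omega_{jl}|\le1-\kappa$, this is at most $p^{-1-\kappa/2+o(1)}$ for any pair. Summing over neighboring pairs proves (ii).

For a set without neighboring pairs, the bound is $p^{-|S|+o(1)}$. The residual in (iii) is standard normal and independent of $Z_S$. A union bound gives failure probability at most $p^{\kappa/4-1/2+o(1)}$, which proves (iii).

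For the convergence in (i), we use the normal comparison method [22]. Let $f\ge0$ be smooth, with bounded derivatives, and vanish on a left half-line. Interpolate linearly between the covariance matrices $I$ and $\Omega$. Gaussian integration by parts shows that $E\exp\{-\sum_jf(\xi_{nj})\}$ changes by at most
$$C\lambda^2\sum_{j<l}|\Omega_{jl}|\sup P(j,l\in\mathcal C)\le p^{o(1)}\big(p^{-\kappa/4}+p^{-\kappa/8}\big)\to0,$$
where the supremum is over the interpolating laws. The claim follows from the Poisson limit for independent normal variables. □

## References

1. Wang, H. Forward regression for ultra-high dimensional variable screening. *J. Am. Stat. Assoc.* **2009**, *104*, 1512–1524.
2. Ing, C.K.; Lai, T.L. A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Stat. Sin.* **2011**, *21*, 1473–1513.
3. Pijyan, A.; Zheng, Q.; Hong, H.G.; Li, Y. Consistent estimation of generalized linear models with high dimensional predictors via stepwise regression. *Entropy* **2020**, *22*, 965.
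4. Chen, J.; Chen, Z. Extended BIC for small-*n*-large-*P* sparse GLM. *Stat. Sin.* **2012**, *22*, 555–574.
5. Shao, J. Linear model selection by cross-validation. *J. Am. Stat. Assoc.* **1993**, *88*, 486–494.
6. Zhang, P. Model selection via multifold cross validation. *Ann. Stat.* **1993**, *21*, 299–313.
7. Feng, Y.; Yu, Y. The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. *Stat. Sin.* **2019**, *29*, 1607–1630.
8. Wasserman, L.; Roeder, K. High-dimensional variable selection. *Ann. Stat.* **2009**, *37*, 2178–2201.
9. Lei, J. Cross-validation with confidence. *J. Am. Stat. Assoc.* **2020**, *115*, 1978–1997.
10. Li, K.C. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Stat.* **1987**, *15*, 958–975.
11. Arlot, S.; Lerasle, M. Choice of $V$ for $V$-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* **2016**, *17*(208), 1–50.
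12. Breiman, L.; Spector, P. Submodel selection and evaluation in regression: The $X$-random case. *Int. Stat. Rev.* **1992**, *60*, 291–319.
13. Breiman, L. Heuristics of instability and stabilization in model selection. *Ann. Stat.* **1996**, *24*, 2350–2383.
14. Yang, Y. Consistency of cross validation for comparing regression procedures. *Ann. Stat.* **2007**, *35*, 2450–2473.
15. Zhang, Y.; Yang, Y. Cross-validation for selecting a model selection procedure. *J. Econom.* **2015**, *187*, 95–112.
16. van der Vaart, A.W.; Dudoit, S.; van der Laan, M.J. Oracle inequalities for multi-fold cross validation. *Stat. Decis.* **2006**, *24*, 351–371.
17. Lei, J. A modern theory of cross-validation through the lens of stability. *arXiv* **2025**, arXiv:2505.23592.
18. Hüsler, J.; Reiss, R.D. Maxima of normal random vectors: Between independence and complete dependence. *Stat. Probab. Lett.* **1989**, *7*, 283–286.
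19. Tibshirani, R.J. Degrees of freedom and model search. *Stat. Sin.* **2015**, *25*, 1265–1296.
20. Tropp, J.A.; Gilbert, A.C. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inf. Theory* **2007**, *53*, 4655–4666.
21. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
22. Leadbetter, M.R.; Lindgren, G.; Rootzén, H. *Extremes and Related Properties of Random Sequences and Processes*; Springer: New York, NY, USA, 1983.
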